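# Regression in random design and the value of knowing the design

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of known Hölder smoothness $s$ is estimated from $n$ observations with Gaussian noise, taken at random points of a $d$-dimensional cube with an arbitrary law $\mu$. The error is measured in $\mathbb L^p(\mu)$, $1\le p<\infty$, so there is no covariate shift. We ask how many design points, labelled or not, a single estimator needs in order to match the minimax risk with known $\mu$, up to a constant and for every $\mu$. The $n$ labelled points suffice if $p\le2$, if $s\le1$, or if $s>(d-1)/2$. If $p>2$ and $1<s<(d-1)/2$, they do not: knowing the design can lower the risk by a power of $n$. In that case we find the required number of points up to constants. It has up to three regimes in $p$, with a logarithmic factor at one transition. In the remaining case, $p>2$ and $s=(d-1)/2>1$, we locate it between $n$ and $n\ln(n)^2$.

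**Key Words:** Minimax, regression with random design, unknown design, unlabelled data, $\mathbb L^p$ risk, Hölder spaces.

**AMS subject classification:** Primary: 62G08; Secondary: 62C20.

## 1 Motivation

Let $X_1,\dots,X_N$ be i.i.d. with law $\mu$ on $\Omega=[-1,1]^d$. The first $n\le N$ of these points carry responses

$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n,\tag{1.1}$$

with i.i.d. standard Gaussian errors independent of the design. The usual regression model is the case $N=n$.

Several wavelet procedures for (1.1) take $\mu$ as an input. Chesneau (2006) divides each response by the design density before thresholding by blocks, and obtains $\mathbb L^p$ rates without logarithmic loss when this density is bounded below. Kerkyacharian and Picard (2004) warp the basis by the distribution function of the design. Antoniadis et al. (2014) treat densities that vanish. Procedures which do not use $\mu$ have been analysed under regularity conditions on the design, for instance by Gaïffas (2005) and, for $s\le1$, by Zamolodtchikov (2026). This leaves a basic question: is a known design only a convenience, or can it improve the rate?

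The same question is central in semi-supervised learning. Ben-David et al. (2008) proposed to compare, for each $\mu$, a learner who knows $\mu$ with one who does not. For binary classification see Darnstädt et al. (2013), Golovnev et al. (2019) and Dughmi and Pour (2026). Faster rates have been obtained by tying the regression function to the design (Azizyan et al. (2013), Göpfert et al. (2019)). Without such a tie, knowledge of the design is known to matter for semiparametric functionals (Robins and Ritov (1997), Robins et al. (2009)).

We answer the question for the estimation of $f$ itself. The class is a fixed Hölder ball, unrelated to $\mu$. The design is arbitrary, and the loss is the $\mathbb L^p$ norm of the design law. Under quadratic loss, knowing the design gains at most a constant. For every $p>2$, it can gain a power of $n$ exactly when $1<s<(d-1)/2$, which requires $d\ge4$. Outside one borderline case, we determine up to constants the number $N$ of design points that replaces this knowledge. Unlike Chesneau (2006), we treat $s$ as known and do not consider general Besov balls.

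Section 2 defines the risks and the procedure. Section 3 contains the results and their proofs.

## 2 Methodology

The letters $c,C$ denote positive constants that depend only on $d,s,p$, and $\asymp$ denotes equality up to such constants. Balls $B(x,r)$ are open and Euclidean, and $kB(x,r)=B(x,kr)$. We assume $N\ge n\ge3$.

### 2.1 Hölder balls and the price of an unknown design

Write $s=\ell+\alpha$ with $\ell$ a nonnegative integer and $0<\alpha\le1$. For $f$ of class $C^\ell$ on $\mathbb R^d$, let $\|f\|_s$ be the largest of the sup norms of the partial derivatives of order at most $\ell$ and the $\alpha$-Hölder seminorms of those of order $\ell$. Set $\mathcal H=\{f:\|f\|_s\le1\}$. For noninteger $s$, this is a ball of $B^s_{\infty,\infty}$.

An estimator is a measurable function of $X_1,\dots,X_N,Y_1,\dots,Y_n$. Define

$$R(\hat f,\mu)=\sup_{f\in\mathcal H}\Big(\mathbb E\int|\hat f-f|^p\,d\mu\Big)^{1/p},\qquad R^*(\mu)=\inf_{\hat f}R(\hat f,\mu).$$

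The infimum is taken separately for each $\mu$, so $R^*(\mu)$ is the minimax risk with known design. The *price of an unknown design* is

$$\Pi(n,N)=\inf_{\hat f}\ \sup_\mu\ \frac{R(\hat f,\mu)}{R^*(\mu)}\ \ge1,$$

where $\mu$ ranges over all probability measures on $\Omega$.

### 2.2 The procedure

For a finite measure $\lambda$ on $\Omega$, put

$$\|f\|_{s,\lambda}^2=\|f\|_s^2+\int f^2d\lambda,\qquad \omega_\lambda(x)=\max\{f(x):\|f\|_{s,\lambda}\le1\}.$$

Then $0<\omega_\lambda\le1$, and

$$|f(x)|\le\omega_\lambda(x)\|f\|_{s,\lambda}.\tag{2.1}$$

A maximizer $\psi_{\lambda,x}$ exists by the Arzelà–Ascoli theorem. Its values on the support of $\lambda$ are unique by strict convexity.

**Definition 2.1.** *Let $\hat\lambda=\frac nN\sum_{i=1}^N\delta_{X_i}$. We set*

$$\hat f(x)=\omega_{\hat\lambda}(x)\sum_{i=1}^n\psi_{\hat\lambda,x}(X_i)\,Y_i.\tag{2.2}$$

By uniqueness and compactness, the weights are continuous in $(x,X_1,\dots,X_N)$. They depend on $s$, but not on $\mu$ or $p$. For $N=n$, (2.2) is the linear estimator that Donoho (1994) derives from the modulus of continuity, applied conditionally on the design.

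## 3 Minimax results over Hölder balls

Let $d_*=d-1$ if $s>1$, and $d_*=0$ if $s\le1$. Set

$$a=\frac{d_*}{2s},\qquad q=1-\frac2p,\qquad \epsilon=aq-1.$$

Thus $a>1$ means $1<s<(d-1)/2$. If $p\le2$ or $a<1$, put $N_*=n$. If $p>2$ and $a>1$, put

$$N_*=\begin{cases}
n^{1+(p-2)(a-1)/(2a)},&\text{if } p<2+2a,\ \epsilon<0,\\
n^{1+1/a}\ln(n),&\text{if } p<2+2a,\ \epsilon=0,\\
n^{(1+a)(1-2/p)},&\text{if } p<2+2a,\ \epsilon>0,\\
n^{a},&\text{if } p\ge2+2a.
\end{cases}$$

We call the second line the *critical case*.

**Theorem 3.1** (Number of design points that replace a known design)**.** *Let $d\ge1$, $s>0$ and $1\le p<\infty$.*

*(i) Unless $p>2$ and $a=1$, the estimator (2.2) satisfies, for every $\mu$,*

$$R(\hat f,\mu)\le C\Big(1+\sqrt{N_*/N}\Big)R^*(\mu).$$

*If $p>2$ and $a=1$, the same holds with $n\ln(n)^2$ in place of $N_*$.*

*(ii) If $p>2$ and $a>1$, there is $\gamma=\gamma(d,s,p)>0$ such that*

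$$\Pi(n,N)\ge c\,(N_*/N)^\gamma.$$

*Consequently, outside the case $\{p>2,\ a=1\}$, the price stays bounded along a sequence $(n,N)$ if and only if $N/N_*$ stays bounded away from zero.*

The loss in (ii) persists when the design is not allowed to change with $n$.

**Corollary 3.1.** *Let $p>2$, $a>1$, and $n\le N\le n^{-b}N_*$ for some fixed $b>0$. For every sequence of estimators $\hat f_n$, there is a single design $\mu$ such that $R(\hat f_n,\mu)\ge n^{\gamma b/2}R^*(\mu)$ for infinitely many $n$.*

Some comments are in order.

1. For $d\le3$ we always have $a<1$. One estimator, using no unlabelled points, is then minimax up to constants for every design and every finite $p$. For $p\le2$ this holds in all dimensions.

2. For $d=9$ and $s=2$, the required number of design points is as follows.

   | $p\le2$ | $2<p<4$ | $p=4$ | $4<p<6$ | $p\ge6$ |
   |---|---|---|---|---|
   | $n$ | $n^{(p+2)/4}$ | $n^{3/2}\ln(n)$ | $n^{3-6/p}$ | $n^2$ |

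3. The designs used for (ii) have a common support, and their masses agree within a factor 3. Knowing $\mu$ up to a constant factor therefore does not remove the price.

4. We do not determine the best exponent $\gamma$, nor whether the logarithm is needed when $p>2$ and $a=1$.

5. The proofs borrow several ideas. Lemma 3.2 uses the multiscale analysis of convex sets of Taylor polynomials of Fefferman (2005) and Carruth et al. (2020). The leave-one-out step is classical; see Forster and Warmuth (2002). Population and empirical weights are compared through a multiplier process, as in Hirshberg and Wager (2021). The sublevel estimate (3.10) is in the spirit of Yomdin (1984). Correlated perturbations of the design and the regression function come from Robins et al. (2009); see also Kennedy et al. (2024). The main additional step is to charge the extra error of (2.2) to the risk that is already incurred with known design. This is what produces the dependence on $p$.

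### 3.1 Proofs

**Preliminary remarks.** Fix a smooth $\theta:\mathbb R^d\to[0,1]$, equal to 1 on $B(0,1/2)$ and supported in $B(0,1)$. Put $\theta_{x,r}=\theta((\cdot-x)/r)$. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$, let $D$ be its dimension, and let $T_xf\in\mathcal P$ be the Taylor polynomial of $f$ at $x$. Define

$$|P|_{x,r}=\max_{|\nu|\le\ell}r^{|\nu|-s}|\partial^\nu P(x)|.$$

The definition, Taylor's formula and Leibniz's rule give the following facts. For $r\le r'$,

$$(r/r')^s|P|_{x,r}\le|P|_{x,r'}\le(r/r')^\alpha|P|_{x,r}.\tag{3.1}$$

For $|x-y|\le r$,

$$|P|_{y,r}\asymp|P|_{x,r},\qquad|T_xf-T_yf|_{y,r}\le C(|x-y|/r)^\alpha\|f\|_s.\tag{3.2}$$

For $r\le4\sqrt d$, we have $\|\theta_{x,r}\|_s\le Cr^{-s}$ and

$$\|\theta_{x,r}f\|_s+r^{-s}\|\theta_{x,r}f\|_\infty\le C(\|f\|_s+|T_xf|_{x,r}).\tag{3.3}$$

We also use two standard probabilistic facts.

**(M)** If the $U_i$ are independent, $|U_i|\le1$ and $\sum\mathbb EU_i^2\le1$, then each moment of $\sum(U_i-\mathbb EU_i)$ is bounded in terms of its order only (Bernstein's inequality). The same is therefore true of a sum of independent $[0,1]$-valued variables with total mean at most 1.

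**(T)** For any statistic $\hat t$ and any reals $t_0,t_1$,

$$\mathbb E_0|\hat t-t_0|^p+\mathbb E_1|\hat t-t_1|^p\ge c|t_1-t_0|^p\exp(-\mathrm{KL}(\mathbb P_1,\mathbb P_0)).$$

This follows from Lemma 2.6 of Tsybakov (2009).

**Lemma 3.1.** *For every finite measure $\lambda$ on $\Omega$ and every $f$ with $\|f\|_s<\infty$,*

$$\Big|f(x)-\omega_\lambda(x)\int f\psi_{\lambda,x}\,d\lambda\Big|\le\omega_\lambda(x)\|f\|_s.\tag{3.4}$$

*For $f\in\mathcal H$, the estimator (2.2) satisfies $\mathbb E|\hat f(x)-f(x)|^p\le C\,\mathbb E\,\omega_{\hat\lambda}(x)^p$. This remains true if $\hat\lambda$ is replaced by $n\mu$ in both the estimator and the bound.*

**Proof.** Write $\psi=\psi_{\lambda,x}$. Apply (2.1) to $\psi+uf$, use $\|\psi+uf\|_s\le\|\psi\|_s+u\|f\|_s$, and let $u\downarrow0$. This gives

$$f(x)/\omega_\lambda(x)\le\|\psi\|_s\|f\|_s+\int f\psi\,d\lambda.$$

The same inequality for $-f$ yields (3.4).

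Now take $\psi=\psi_{\hat\lambda,x}$. Given $\hat\lambda$, the points $X_1,\dots,X_n$ are drawn without replacement from the $N$ design points. By (3.4), the conditional bias is at most $\omega_{\hat\lambda}(x)$. The expectation of a convex function of a sum can only increase under sampling with replacement (Hoeffding (1963), Theorem 4). Since $|\psi|\le1$ and $\int\psi^2d\hat\lambda\le1$, fact (M) bounds the central moments of $\sum_{i\le n}(\psi f)(X_i)$ and the moments of $\sum_{i\le n}\psi(X_i)^2$. The last sum is the variance of the Gaussian term $\sum_{i\le n}\psi(X_i)z_i$ given the design. This proves the risk bound. For $n\mu$, fact (M) applies directly. □

**Lemma 3.2.** *For every finite measure $\lambda$ on $\Omega$, there are finitely many balls $B_l=B(x_l,r_l)$ with $r_l\le1$, and functions $\varphi_l$ supported in $B_l$, such that:*

- *$\|\varphi_l\|_{s,\lambda}\le1$ and $|\varphi_l|\le r_l^s$;*
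- *no point lies in more than $C$ of the balls $5B_l$;*
- *$\omega_\lambda\le C\max_l|\varphi_l|$ on $\Omega$.*

**Proof.** Consider the norm $\pi_x(P)=\inf\{\|f\|_{s,\lambda}:T_xf=P\}$ on $\mathcal P$. It satisfies

$$|P|_{x,1}\le\pi_x(P)\le C(1+\lambda(\Omega))^{1/2}|P|_{x,1}.$$

For $0\le k\le D$, let $\rho_k(x)$ be the largest $r\le1$ such that $\pi_x\le|\cdot|_{x,r}$ on some $k$-dimensional subspace. It exists by compactness. By (3.1), it is bounded away from zero as $x$ varies. Note that $\rho_0=1$.

∘ *Slow variation.* Fix $k\ge1$ and $x$, and put $\rho=\rho_k(x)$. Take an Auerbach basis $P_1,\dots,P_k$ of such a subspace, so that $|P_i|_{x,\rho}=1$ and $|\sum b_iP_i|_{x,\rho}\ge\max|b_i|$. Choose $f_i$ with $T_xf_i=P_i$ and $\|f_i\|_{s,\lambda}\le2$. By (3.2), there is a constant $\eta\in(0,1)$ such that, for $|y-x|\le\eta\rho$,

$$\Big|\sum b_iT_yf_i\Big|_{y,\rho}\ge c\max|b_i|,\qquad\pi_y\Big(\sum b_iT_yf_i\Big)\le2D\max|b_i|.\tag{3.5}$$

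With (3.1), this gives $\rho_k(y)\ge c\rho_k(x)$ for these $y$.

∘ *The functions.* Put $\eta'=\eta/100$. For each $k\ge1$, Vitali's selection gives finitely many centres $x\in\Omega$ with two properties. The balls $B(x,\eta'\rho_k(x))$ are disjoint. Every $y\in\Omega$ has a centre $x$ with $\rho_k(y)\le2\rho_k(x)$ and $|y-x|<3\eta'\rho_k(x)$.

To each centre attach the $k$ functions $c\,\theta_{x,r}f_i$ and the ball $B(x,r)$, where $r=6\eta'\rho_k(x)$. The first assertion follows from (3.1) and (3.3). If two fivefold balls with the same $k$ meet, slow variation makes their radii comparable. The second assertion then follows by comparing volumes.

∘ *The third assertion.* Fix $y\in\Omega$, omit it from the subscripts, and put $\rho_k=\rho_k(y)$ and $\Phi=\max_l|\varphi_l(y)|$. Let $V_k$ be spanned by $T_yf_1,\dots,T_yf_k$, for the centre associated with $y$ and $k$. Put $V_0=\{0\}$. By (3.5) and (3.1), $\dim V_k=k$ and

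$$\pi(v)\le C|v|_{\rho_k},\qquad|v(y)|\le C\Phi|v|_{\rho_k},\qquad v\in V_k.\tag{3.6}$$

We prove by downward induction on $k$ that

$$|P(y)|\le C\Phi\,(\pi(P)+|P|_{\rho_k}),\qquad P\in\mathcal P.$$

For $P\in V_k$ this follows from (3.6), which settles $k=D$. Let $k<D$ and $P\notin V_k$, with $\pi(P)+|P|_{\rho_k}=1$. The distance from $P$ to $V_k$ in the norm $|\cdot|_r$ is continuous in $r$. It is at most 1 at $r=\rho_k$ and tends to infinity as $r\to0$. Choose $r\le\rho_k$ where it equals 1, and write $P=v+w$ with $v\in V_k$ and $|w|_r=1$.

Then $|v|_{\rho_k}\le2$, so $|v(y)|\le C\Phi$ and $\pi(w)\le C$. For $u=v'+bw$ with $v'\in V_k$, we have $|b|\le|u|_r$ and $|v'|_{\rho_k}\le|v'|_r\le2|u|_r$. Hence $\pi\le C|\cdot|_r$ on a space of dimension $k+1$. By (3.1), $\rho_{k+1}\ge cr$ and $|w|_{\rho_{k+1}}\le C$. The induction hypothesis gives $|w(y)|\le C\Phi$, which completes the step.

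At $k=0$ we obtain $|P(y)|\le C\Phi\,\pi(P)$ for all $P$. Thus $\omega_\lambda(y)\le C\Phi$. □

From now on, $\lambda=n\mu$ and $\omega=\omega_\lambda$.

**Lemma 3.3.** *For every $\mu$, we have $nR^*(\mu)^p\asymp\int\omega^pd\lambda$.*

**Proof.** The upper bound is in Lemma 3.1. For the lower bound, take the functions of Lemma 3.2 and independent uniform signs $\sigma_l$. By bounded overlap, $f_\sigma=c\sum\sigma_l\varphi_l$ belongs to $\mathcal H$. Changing one sign produces a Kullback–Leibler divergence of $2c^2\int\varphi_l^2d\lambda\le C$. By (T), the $p$-th power risk at $x$ of any estimator, averaged over $\sigma$, is at least $c\max_l|\varphi_l(x)|^p\ge c\,\omega(x)^p$. Integrate in $x$. □

**Proof of Theorem 3.1 (i).** Draw one more point $X_{N+1}$ and put $\lambda^+=\hat\lambda+\frac nN\delta_{X_{N+1}}$. Since $|f|\le\|f\|_s$, we have $\omega_{\hat\lambda}\le\sqrt2\,\omega_{\lambda^+}$. Lemma 3.1 and exchangeability give

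$$nR(\hat f,\mu)^p\le Cn\,\mathbb E\,\omega_{\lambda^+}(X_{N+1})^p\le C\,\mathbb E\int\omega_{\lambda^+}^pd\lambda^+.$$

By Lemma 3.3, it suffices to compare the last expectation with $\int\omega^pd\lambda$. For each realization, apply Lemma 3.2 to $\lambda^+$. Then

$$\int\omega_{\lambda^+}^pd\lambda^+\le C\sum_l\int|\varphi_l|^pd\lambda^+,\qquad\int\varphi_l^2d\lambda^+\le1.\tag{3.7}$$

• **The case $p\le2$.** Let $\theta_l=\theta_{x_l,2r_l}$ and $W_l=\int\theta_l^2d\lambda$. By (2.1),

$$\omega\ge c\,\theta_l\min(r_l^s,W_l^{-1/2}).$$

If $W_l\le r_l^{-2s}$, then $|\varphi_l|\le C\omega$ on $B_l$. Otherwise, Hölder's inequality and $\theta_l^2\le\theta_l^p$ give

$$\int|\varphi_l|^pd\lambda^+\le\lambda^+(B_l)^{1-p/2}\le W_l^{-p/2}\big(W_l+\lambda^+(B_l)\big)\le C\int_{2B_l}\omega^p\,d(\lambda+\lambda^+).$$

By bounded overlap, the sum in (3.7) is at most $C\int\omega^pd(\lambda+\lambda^+)$. The expectation of this bound is at most $C\int\omega^pd\lambda$, as required.

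• **The case $p>2$.** Call $B_l$ *heavy* if $\int_{5B_l}\omega^pd\lambda>1$, and *light* otherwise. Split the sum in (3.7) into the part $\mathcal U$ over heavy balls and the part $\mathcal V$ over light balls.

∘ *Bound for $\mathcal U$.* Each term is at most 1, because $|\varphi_l|^p\le\varphi_l^2$. By bounded overlap, there are at most $C\int\omega^pd\lambda$ heavy balls. Hence $\mathcal U\le C\int\omega^pd\lambda$.

∘ *Bound for $\mathcal V$.* Let $r(x)$ be the largest $r\in[0,2]$ with $\int_{B(x,2r)}\omega^pd\lambda\le1$. Define

$$\hat\omega(x)=\sup\{|f(x)|:\ \|f\|_{s,\hat\lambda}\le1,\ f=0\text{ outside }B(x,r(x))\}.$$

The next proposition is proved after the theorem.

**Proposition 3.1.** *For $p>2$ and $x\in\Omega$,*

$$(\mathbb E\,\hat\omega(x)^p)^{1/p}\le C\big(1+\sqrt{N_*/N}\big)\,\omega(x),$$

*where $N_*$ is to be read as $n\ln(n)^2$ if $a=1$.*

Let $\hat\omega_i$ be defined like $\hat\omega$, from the $N$ points of $X_1,\dots,X_{N+1}$ other than $X_i$. If $X_i$ lies in a light ball $B_l$, then $B(X_i,4r_l)\subset5B_l$, so $r(X_i)\ge2r_l$. The function $\varphi_l$ is therefore admissible in the definition of $\hat\omega_i(X_i)$. By bounded overlap,

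$$\mathcal V\le C\frac nN\sum_{i=1}^{N+1}\hat\omega_i(X_i)^p.$$

Condition on $X_i$ and apply Proposition 3.1. The expectation of the right side is at most $C(1+\sqrt{N_*/N})^p\int\omega^pd\lambda$. This proves (i). □

**Proof of Theorem 3.1 (ii).** Here $s>1$ and $d_*=d-1\ge3$. Put $\Lambda=N_*/N\le Cn^{a-1}$. Since $\Pi\ge1$, we may assume that $\Lambda$, and hence $n$, is large. Let $\zeta=\Lambda^{-\gamma_0}$, where $\gamma_0>0$ is a small constant.

The designs will have three parts. *Probes* lie just above and below a hyperplane; when the design is known, they reveal the slope across it. That slope determines the value of $f$ at a *remote point*. *Anchors* on the hyperplane keep the risk at the probes small, so that the remote point dominates the loss.

• **Parameters.** Let $m_*=\min(n,n^{(p-2)/(2a)})$. In the critical case, take

$$\mathcal M=\{4^{spi}m_*:i=0,1,\dots\}\cap[1,n].$$

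Otherwise take $\mathcal M=\{n\}$ if $\epsilon>0$, and $\mathcal M=\{m_*\}$ if $\epsilon\le0$. Put $L=|\mathcal M|$, $m_0=\min\mathcal M$ and $A_0=\min(n^q,m_0^{2a/p})$. In each of the four lines defining $N_*$,

$$nLA_0m^\epsilon\asymp N_*\qquad\text{for all }m\in\mathcal M.\tag{3.8}$$

Define

$$A=\lfloor\zeta^{2d_*}A_0\rfloor,\qquad\delta_m=\zeta^{-1}m^{-1/2},\qquad h_m=(\zeta^2m^{-1/p})^{1/s},\qquad\rho=(\zeta^2n^{-1/p})^{1/s}.$$

Both $A_0$ and $m_0$ are positive powers of $n$. For $\gamma_0$ small enough, we therefore have $A\ge1$ and $\delta_m\le h_m^s\le\zeta^2$ for all $m\in\mathcal M$. Also $\rho\le h_m$.

• **The designs.** Write points as $(u,t)\in\mathbb R^{d_*}\times\mathbb R$. Take the $A$ points nearest to the origin in the lattice $(\ell+3)h_{m_0}\mathbb Z^{d_*}$, and call them *sites*. They lie within distance $CA^{1/d_*}h_{m_0}\le C\zeta^2$ of the origin.

For each site $y$, the anchors are the points $(y-\rho j,0)$ with $j\in\{0,\dots,\ell\}^{d_*}$. The cubes $y+[h_m,2h_m]^{d_*}$ are disjoint as $y$ and $m$ vary. Inside each of them, place $\lfloor h_m/\delta_m^{1/s}\rfloor^{d_*}$ disjoint open cubes of side $\delta_m^{1/s}$. Call these the *cells of type $m$*. Their total number is

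$$k_m\asymp\zeta^{2d_*+6a}A_0m^{aq}.$$

Give each cell $Q$, with centre $u_Q$, a sign $\xi_Q$. Define $\lambda=n\mu_\xi$ as follows.

- The remote point $x^*=(0,\zeta)$ has mass 1.
- For $Q$ of type $m$ and $\tau=\pm1$, the probe $(u_Q,\tau\delta_m)$ has mass $\dfrac m{4Lk_m}\cdot\dfrac{2+\tau\xi_Q}4$.
- The anchors share the remaining mass equally. This mass is at least $n/2$.

• **The risk with known design.** Let $\|f\|_{s,\lambda}\le1$. Each anchor has mass at least $cn/A$, and $A\le\zeta^4n^q$. Thus $|f|\le C\rho^s$ at the anchors.

Let $P$ be the Taylor polynomial of $f(\cdot,0)$ at a site. Then $|P|\le C\rho^s$ on the anchor grid of that site. By polynomial interpolation, $|P|\le C\rho^s(h_m/\rho)^\ell\le Ch_m^s$ on its cells of type $m$. Hence $|f|\le C(h_m^s+\delta_m)\le Ch_m^s$ at the probes of type $m$.

Since $\int f^2d\lambda\le1$, averaging over types and cells gives a cell $Q$, of some type $m$, with

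$$|f(u_Q,\delta_m)|+|f(u_Q,-\delta_m)|\le Cm^{-1/2}=C\zeta\delta_m.$$

By the mean value theorem, $|\partial_tf|\le C\zeta$ at a point within $C\zeta^2$ of the origin. Put $\beta=\min(s-1,1)$. Then $|\partial_tf|\le C\zeta^\beta$ on the segment from the origin to $x^*$. The origin is an anchor, so $|f(x^*)|\le C\zeta^{1+\beta}$.

These three bounds hold for all such $f$, and hence for $\omega$. Lemma 3.3 yields, for every $\xi$,

$$nR^*(\mu_\xi)^p\le C\Big(n\rho^{sp}+\frac1L\sum_{m\in\mathcal M}mh_m^{sp}+\zeta^{(1+\beta)p}\Big)\le C\zeta^{(1+\beta)p}.\tag{3.9}$$

• **The risk with unknown design.** Fix a smooth function supported in the open unit cube and equal to 1 at its centre. Let $b_Q$ be its copy rescaled to $Q$, and let $m(Q)$ be the type of $Q$. For a small constant $c_0\le1$, the function

$$f_\xi(u,t)=c_0\Big(t\,\theta(u,t)-2\sum_Q\xi_Q\,\delta_{m(Q)}\,b_Q(u)\Big)$$

belongs to $\mathcal H$, since the cells are disjoint. It vanishes at the anchors and equals $c_0\zeta$ at $x^*$. At the probe $(u_Q,\tau\delta_m)$ it equals $c_0\delta_m(\tau-2\xi_Q)$.

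Draw the signs independently and uniformly, and use the design $\mu_\xi$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the data, with regression functions $0$ and $f_\xi$ respectively. The design points have the same law under both. Given these points, the signs remain independent, so the conditional divergence is a sum over cells, anchors and $x^*$. The anchors contribute nothing, and $x^*$ contributes at most $\zeta^2$ on average.

∘ *A cell whose only design point is labelled.* Here $\mathbb E(\xi_Q\mid\tau)=\tau/2$. The signal $W=c_0\delta_m(\tau-2\xi_Q)$ is thus conditionally centred, and $|W|\le3\delta_m\le1$. Let $W'$ be an independent copy. The divergence is at most the $\chi^2$ divergence, which is $\mathbb E\exp(WW')-1\le C\delta_m^4$.

∘ *A cell with at least two design points.* By convexity, the divergence is at most $C\delta_m^2$ per labelled point. The expected number of labelled points in such cells of type $m$ is at most $\frac mL\cdot\frac{Nm}{nLk_m}$.

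Using $m\delta_m^2=\zeta^{-2}$ and (3.8), we obtain

$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le\zeta^2+\frac CL\sum_{m\in\mathcal M}m\delta_m^2\Big(\delta_m^2+\frac{Nm}{nLk_m}\Big)\le C\zeta^2+C\zeta^{-2-2d_*-6a}\Lambda^{-1}.$$

This is bounded once $\gamma_0(2+2d_*+6a)\le1$. Apply (T) to the estimation of $f(x^*)$, and recall that $\mu_\xi\{x^*\}=1/n$. For every estimator $\tilde f$, some $\xi$ satisfies $nR(\tilde f,\mu_\xi)^p\ge c\zeta^p$. Together with (3.9), this gives $\Pi(n,N)\ge c\zeta^{-\beta}$. Part (ii) follows with $\gamma=\beta\gamma_0$. □

***Proof of Proposition 3.1.*** Put $B=B(x,r(x))$, which we may assume nonempty. We establish two covering estimates, choose population weights to which they apply, and then bound a multiplier process.

• **Sublevel sets of a function with a large Taylor polynomial.** We show that there is a constant $M$ with the following property. If $\|\psi\|_s\le1$ and $|T_x\psi|_{x,t}\ge M$, then for all $y$ and all $0<r\le h$,

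$$F=\{z\in B(x,t)\cap B(y,h):|\psi(z)|\le r^s\}\ \text{ is covered by }C(h/r)^{d_*}\text{ balls of radius }r.\tag{3.10}$$

This is trivial if $r\ge t$. Otherwise, replace $\psi$ by $t^{-s}\psi(x+t\,\cdot)$. The Hölder seminorms of the derivatives of order $\ell$ remain at most 1, and we may assume $x=0$, $t=1$ and $r<1$.

Write $|\nabla^j\psi|=\max_{|v|=1}|\partial_v^j\psi|$. For a large constant $b$, choose $k\in\{0,\dots,\ell\}$ maximizing $b^k|\nabla^k\psi(0)|$, and put $G=|\nabla^k\psi(0)|\ge cMb^{-\ell}$. Choose first $b$ and then $M$ large enough. Taylor's formula gives, for unit $v$, $k\le j\le\ell$ and $z\in B(0,4)$,

$$|\partial_v^j\psi(z)-\partial_v^j\psi(0)|\le C(G/b+1)\le G/4,$$

and we may assume $G\ge2$. If $k=0$, then $F$ is empty. This settles $s\le1$.

Suppose $k\ge1$. The unit vectors with $|\partial_v^k\psi(0)|\ge G/2$ contain a spherical cap of radius $c$. A homogeneous polynomial that vanishes on a cap is zero. The cap therefore contains a set $\mathcal D$ of at most $C$ directions such that $|\nabla^j\psi|\le C\max_{v\in\mathcal D}|\partial_v^j\psi|$ for all $j\le\ell$. For $v\in\mathcal D$, we have $|\partial_v^k\psi|\asymp G$ on $B(0,4)$.

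Let $z$ be within distance $r$ of $F$. Taylor's formula at $z$ gives

$$|\psi(z)|\le C\max_{1\le j\le k}r^j|\nabla^j\psi(z)|,$$

because the term $j=k$ absorbs the higher terms and $r^s$. Taking the index that attains this maximum, we find $1\le j\le k$ and $v\in\mathcal D$ with

$$|\partial_v^{j-1}\psi(z)|\le Cr|\partial_v^j\psi(z)|.\tag{3.11}$$

Let $\phi$ be the restriction of $\psi$ to a chord of $B(0,4)$ with direction $v$. By Rolle's theorem, $\phi,\dots,\phi^{(k-1)}$ have at most $k^2$ zeros in total. Let $\Delta(z)$ be the distance from $z$ to the set formed by these zeros and the two endpoints. We claim that

$$|\phi^{(j)}(z)|\le C|\phi^{(j-1)}(z)|/\Delta(z),\qquad j=k,\dots,1.$$

Indeed, suppose that for every $z$, the function $|\phi^{(j)}|$ varies by at most a constant factor within distance $\Delta(z)/2$ of $z$. This is true for $j=k$. Since $\phi^{(j-1)}$ has no zero on that interval, the claim follows for $j$. Integrating the resulting bound on the logarithmic derivative of $\phi^{(j-1)}$ gives the same supposition for $j-1$.

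Thus (3.11) forces $\Delta(z)\le Cr$, which holds on a set of length at most $Cr$ in each chord. By Fubini's theorem, the $r$-neighbourhood of $F$ has volume at most $Crh^{d-1}$. A maximal $r$-separated subset of $F$ now gives (3.10).

• **Sublevel sets of $\omega$.** For every $h>0$,

$$\{y\in B:\omega(y)\le h^s\}\ \text{ is covered by }2n^q\text{ balls of radius }Ch.\tag{3.12}$$

Let $C_1$ be a large constant. If $C_1h\ge r(x)$, one ball suffices. Otherwise, take $y$ in this set and put $\vartheta=\theta_{y,C_1h}$. By (2.1), $\|\vartheta\|_{s,\lambda}^2\ge h^{-2s}\ge2\|\vartheta\|_s^2$. Applying (2.1) again,

$$\int_{B(y,C_1h)}\omega^2d\lambda\ge\frac{\int\vartheta^2d\lambda}{\|\vartheta\|_{s,\lambda}^2}\ge\frac12.$$

These balls lie in $2B$. Hölder's inequality and the definition of $r(x)$ give $\int_{2B}\omega^2d\lambda\le n^q$. A $2C_1h$-separated subset therefore has at most $2n^q$ points, which proves (3.12).

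• **Choice of the population weights.** For $0<t\le4\sqrt d$, let $\lambda_t=\theta_{x,t}\lambda$. The function $t\mapsto\omega_{\lambda_t}(x)$ is continuous, is at least $\omega(x)$, and equals $\omega(x)$ at $t=4\sqrt d$. For a large constant $C_2$, we claim that some $t$ satisfies

$$\omega_{\lambda_t}(x)\le C_2\,\omega(x),\qquad|T_x\psi|_{x,t}\ge M,\qquad\text{where }\psi=\psi_{\lambda_t,x}.$$

If the first inequality holds for all $t$, take $t$ so small that $t^{-s}\omega(x)\ge M$. Otherwise choose $t$ for which it is an equality. Applying (2.1), (3.3) and (3.1) to $\theta_{x,t/2}\psi$ gives

$$C_2\le\|\theta_{x,t/2}\psi\|_{s,\lambda}\le C(1+|T_x\psi|_{x,t}).$$

This proves the claim. Fix this $t$ and this $\psi$, so that (3.10) applies. Set

$$K=\psi\,\theta_{x,t}1_B,\qquad S=\int\psi^2\theta_{x,t}\,d\hat\lambda,\qquad S'=\int_B\omega^pd\hat\lambda.$$

We have $\int K^2d\hat\lambda\le S$. By (M), $S$ and $S'$ have bounded moments. Apply (3.4) for $\lambda_t$ to the functions in the definition of $\hat\omega(x)$. With the Cauchy–Schwarz inequality, this gives

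$$\hat\omega(x)\le C\omega(x)(1+S^{1/2}+Z),\qquad Z=\sup_{f\in\mathcal H}\Big|\int fK\,d(\hat\lambda-\lambda)\Big|.\tag{3.13}$$

• **Bound for $Z$.** By symmetrization, it suffices to bound the $p$-th moment of

$$\sup_{f\in\mathcal H}\Big|\frac nN\sum_{i\le N}\sigma_iK(X_i)f(X_i)\Big|,$$

where the $\sigma_i$ are independent Rademacher variables. Let $J$ be the largest integer with $2^{2Js}\le n$. Consider the decreasing sets

$$E_j=\{y\in B\cap B(x,t):|\psi(y)|\le2^{-js},\ \omega(y)^{p/2}\le2^{-js}\},\qquad0\le j\le J,$$

and put $E_{J+1}=\emptyset$. The function $K$ vanishes outside $E_0$.

On each dyadic cube $Q$ of side $2^{-j}$, let $f_j$ be the Taylor polynomial of $f$ at the centre $c_Q$. Put $f_{-1}=0$. Since $|f-f_j|\le C2^{-js}$, we have on $E_0$

$$\Big|f-\sum_{j=0}^J1_{E_j}(f_j-f_{j-1})\Big|\le C\big(|\psi|+\omega^{p/2}+n^{-1/2}\big).$$

This remainder contributes at most $C(S+\sqrt{SS'}+\sqrt S)$, which has bounded moments.

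On $Q$, the difference $f_j-f_{j-1}$ is a combination of the $D$ bounded monomials $(2^j(y-c_Q))^\nu$, with coefficients at most $C2^{-js}$. By the inequalities of Minkowski and Khintchine, the remaining part has $\mathbb L^p$ norm at most $C\sqrt{n/N}\,\mathcal W$, conditionally on the design. Here

$$\mathcal W=\sum_{j=0}^J2^{-js}\sum_{Q\text{ of side }2^{-j}}\Big(\int_{Q\cap E_j}K^2d\hat\lambda\Big)^{1/2}.$$

In view of (3.13), it remains to prove that

$$\mathcal W\le C\sqrt{SN_*/n}.\tag{3.14}$$

For $i\ge j$, let $M_{ij}$ be the number of dyadic cubes of side $2^{-j}$ that meet $E_i$. Apply (3.10) first to the whole ball $B(x,t)$, and then to each ball given by (3.12) with $h=2^{-2i/p}$. This yields

$$M_{ij}\le C\min\big\{2^{jd_*},\ n^q(1+2^{(j-2i/p)d_*})\big\}.\tag{3.15}$$

∘ *Outside the critical case.* The Cauchy–Schwarz inequality and (3.15) with $i=j$ give

$$\mathcal W\le C\sqrt S\sum_{j=0}^J\sqrt{\Gamma(2^{2js})},\qquad\Gamma(m)=\min(m^{a-1},n^qm^\epsilon).$$

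The sum is bounded if $a<1$, and is at most $J+1$ if $a=1$.

If $a>1$, the two branches of $\Gamma$ cross at $m=n^{(p-2)/(2a)}$. The sum then consists of at most two geometric series with ratios different from 1. It is therefore at most $C\max_{1\le m\le n}\sqrt{\Gamma(m)}$. The maximum is attained at $m=n$ if $p\ge2+2a$ or $\epsilon>0$, and at the crossing point otherwise. In each case $\max\Gamma=N_*/n$, which gives (3.14).

∘ *The critical case.* Now $2d_*/p=d_*-2s>0$ and $q=1/a$. By (3.15),

$$2^{-2js}M_{ij}\le Cn^q\big(2^{-2js}+2^{-(i-j)(d_*-2s)}\big).$$

Put $S_i=\int_{E_i\setminus E_{i+1}}K^2d\hat\lambda$, so that $\sum S_i\le S$. Splitting each $E_j$ into these differences, we get

$$\mathcal W\le\sum_{i=0}^J\sqrt{S_i}\sum_{j\le i}2^{-js}\sqrt{M_{ij}}\le Cn^{q/2}\sum_{i=0}^J\sqrt{S_i}\le C\sqrt{Sn^q(J+1)}.$$

This is (3.14), and Proposition 3.1 is proved. □

***Proof of Corollary 3.1.*** Truncation to $[-1,1]$ does not increase the risk, so we consider only truncated estimators. For fixed $n$, both $R(\hat f_n,\mu)^p$ and $R^*(\mu)^p$ are then Lipschitz in $\mu$ for total variation. The purely atomic designs form a complete metric space for this distance. In this space, the set

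$$O_k=\{\mu:\ R(\hat f_n,\mu)>n^{\gamma b/2}R^*(\mu)\text{ for some }n\ge k\}$$

is open. By Baire's theorem, it suffices to show that it is dense.

Fix a finitely supported design $\mu_0$ and $w\in(0,1)$. Translate the construction of Theorem 3.1 (ii) to an interior point of $\Omega$ outside the support of $\mu_0$. Multiply $f_\xi$ by a fixed cutoff that equals 1 near this point and vanishes on that support, and reduce $c_0$ accordingly. Use the designs $(1-w)\mu_0+w\mu_\xi$.

For large $n$, all the estimates remain valid, with constants now depending also on $\mu_0$ and $w$. The atoms of $\mu_0$ contribute nothing to the divergence. They add $O(n^{1-p/2})$ to (3.9), and $n^{1-p/2}\le\zeta^{2p}$ because $1\le A\le\zeta^4n^q$. Hence, for some $\xi$, the ratio of risks is at least $c(\mu_0,w)n^{\gamma b}$. For large $n$ this design belongs to $O_k$, and it is within $w$ of $\mu_0$. Finitely supported designs are dense, so $O_k$ is dense. □
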